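# On Residual Minimization for Quasilinear Elliptic Equations: Failure of the Boundary Penalty, Modified Problem, and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed neural networks minimize the squared residual of an equation plus an $L^2$ penalty on the boundary condition. We determine when a vanishing value of this risk forces convergence to the solution of $-\operatorname{div}DW(Du)=f$, $u|_{\partial\Omega}=g$, on a bounded $C^{1,1}$ domain of dimension $d\ge2$. The energy $W$ is elliptic with $p$-growth and approaches, at a power rate at infinity, a homogeneous function $H$ that is smooth off the origin. We prove that convergence is forced if and only if $H$ is a quadratic form. If $H$ is even and not quadratic, the boundary condition is lost completely: every solution of the equation in $C(\overline\Omega)$, whatever its boundary values, is a limit of networks whose risk tends to zero. When a data term is added, every minimizing sequence then minimizes a modified problem in which $g$ does not appear. For smooth nondegenerate problems, sine networks of polynomial size exhibit the failure. The proof uses a rigidity theorem: periodic half-space solutions have the mean value property only for linear equations. The results concern the risk and its minimizing sequences, not a particular optimizer.

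**Keywords:** residual minimization, PINN, boundary penalty, quasilinear elliptic equation, implicit bias

**AMS:** 35J62, 35J92, 35B53, 65N12, 68T07

## 1 Introduction

Residual minimization (RM) methods, such as the physics-informed neural network (PINN) [22] and the deep Galerkin method [25], solve a boundary value problem by making two mean squared errors small, one for the equation and one for the boundary condition. The same recipe is used for linear and nonlinear equations. It rests on the expectation that a function with small risk is close to the solution.

For regular linear elliptic problems this is a theorem: the risk controls the error in $H^{1/2}$ [20, 24]. Other losses give control in stronger norms [4]. For nonlinear equations, the general estimates of [19] have constants that depend on norms of the trained network, and recent work addresses the $p$-Laplacian [3, 5]. Known failures include overfitting of collocation points [7], shocks [8], and an instability of the $L^2$ loss for high-dimensional Hamilton–Jacobi–Bellman equations [27].

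Luo and Zhou [18] proposed to describe such failures by identifying the problem that RM actually solves. For a discontinuous coefficient, the risk misses a term carried by the jump set, and dropping this term gives a *modified equation*. For linear equations and trial functions with exact boundary values, they showed that small risk implies closeness to the modified solution [18, §5.5]. They also derived the modified equation for quasilinear problems [18, §6], but did not establish the corresponding implication.

We show that, with the boundary penalty used in practice, this implication is false for quasilinear equations. The cause is a second singular effect which the risk misses. It is produced by the nonlinearity, so it occurs even when the equation, the data and the solution are analytic. A bounded solution can be steered from a subset of the boundary with arbitrarily small area. For the class of equations in Assumption 2.1, the outcome is a dichotomy: **RM with a boundary penalty is consistent exactly when the equation is asymptotically linear.** Otherwise, if the limiting energy is even, the modified problem is the differential equation with no boundary condition.

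The closest earlier work comes from nonlinear potential theory. Wolff [28], for $p>2$, and Lewis [15], for $1<p<2$, found a periodic $p$-harmonic function in the half-plane whose limit at infinity differs from its boundary mean. Wolff superposed copies of it at lacunary scales to disprove Fatou's theorem. This scheme was developed for $p$-harmonic measure in [17], for the disc in [1], and for other flat boundaries and some operators of $p$-Laplace type in [2]. For those operators and domains, a lack of $L^2$ boundary control is implicit in these papers.

We take from Wolff the strategy of amplifying a defect in the mean value property. The products used for this resemble the Riesz products in the theory of singular elliptic measure [9]. Nonlinear boundary layer limits also arise in homogenization [10]. Our main new ingredient is the proof that the defect exists for *every* nonquadratic $H$ and *every* normal direction, including uniformly elliptic equations arbitrarily close to Laplace's equation.

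Section 2 fixes the setting and Section 3 states the results. Section 4 proves the rigidity theorem, and Section 5 applies it to RM. Section 6 discusses the scope. Standard facts (A1)–(A4) are stated in the appendix.

## 2 Preliminaries

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is a bounded $C^{1,1}$ domain. Lipschitz boundary data are extended to bounded Lipschitz functions on $\mathbb R^d$. The space $C^2(\overline\Omega)$ consists of restrictions of $C^2$ functions on $\mathbb R^d$.

### 2.1 Quasilinear elliptic equations

Write $Q_W[u]=-\operatorname{div}DW(Du)$ and $Q=Q_W$. A *solution* is a continuous weak solution in $W^{1,p}_{\rm loc}$.

**Assumption 2.1 (ellipticity and behavior at infinity).** Let $1<p<\infty$ and $\kappa\in[0,1]$, with $\kappa>0$ if $p\le2$.

(i) $W\in C^2(\mathbb R^d)$, $D^2W$ is locally Hölder continuous, $DW(0)=0$, and for some $\lambda,\Lambda>0$,
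$$\lambda(\kappa+|\xi|)^{p-2}I\le D^2W(\xi)\le\Lambda(\kappa+|\xi|)^{p-2}I.\tag{2.1}$$

(ii) There are a positively $p$-homogeneous $H\in C^\infty(\mathbb R^d\setminus\{0\})$ and $0<\delta<\min\{1,p-1\}$ such that
$$|DW(\xi)-DH(\xi)|\le C(1+|\xi|)^{p-1-\delta}.\tag{2.2}$$

For $t\ge1$, the energy $W_t(\xi)=t^{-p}W(t\xi)$ satisfies (2.1) with $\kappa/t$ in place of $\kappa$. Moreover $DW_t\to DH$ locally uniformly as $t\to\infty$, so $H$ satisfies (2.1) off the origin with $\kappa=0$. Put $\check W(\xi)=W(-\xi)$ and $\check H(\xi)=H(-\xi)$. Then $Q_{\check W}[-u]=-Q_W[u]$, which turns upper bounds into lower bounds.

**Example 2.2.** The following energies satisfy Assumption 2.1 with $H$ even and not quadratic:

- $|\xi|^p/p$ for $p>2$;
- $(1+|\xi|^2)^{p/2}$ for $1<p<\infty$, $p\ne2$;
- for every $\varepsilon>0$,
$$W(\xi)=\tfrac12|\xi|^2+\varepsilon\,(1+\xi_1^4+\dots+\xi_d^4)^{1/2}.\tag{2.3}$$

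For (2.3), note that the squared $\ell^4$ norm on $\mathbb R^{d+1}$ is convex and has bounded Hessian. This energy is analytic and of the uniformly convex type considered in [18, §6].

### 2.2 Residual minimization

The *data* are $f\in L^\infty(\Omega)$, a Lipschitz function $g$, a weight $\gamma>0$, and a measurable $\chi$ bounded between positive constants. The **population risk** of $w\in C^2(\overline\Omega)$ is
$$R(w)=R_{\rm int}(w)+\gamma R_{\rm bd}(w)=\int_\Omega(\chi Q[w]-f)^2\,dx+\gamma\int_{\partial\Omega}(w-g)^2\,d\mathcal H^{d-1}.$$
For piecewise constant $\chi$, the operator $\chi Q$ is the modified operator that [18] associates with $-\operatorname{div}(\chi DW(Du))$.

Let $S[F,\phi]\in C(\overline\Omega)$ be the solution of $Q[u]=F$ with boundary values $\phi$. The **modified solution** is $\tilde u=S[f/\chi,g]$. For $\chi\equiv1$ it is the exact solution.

**Definition 2.3 (consistency).** RM is *consistent* for the given data if $w_k\to\tilde u$ in $L^1(\Omega)$ whenever $w_k\in C^2(\overline\Omega)$ and $R(w_k)\to0$.

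We fix a class of networks $\mathcal N$ that is dense in $C^2(\overline\Omega)$. Networks with one hidden layer of arbitrary width and a nonpolynomial $C^2$ activation form such a class [21, Theorem 4.1].

### 2.3 Two lemmas

**Lemma 2.4 (barrier).** There are $\eta_0>0$ and $C_0\ge1$, depending only on $d,\lambda,\Lambda$, with the following property. Let $u$ solve $Q_W[u]=F$ in a bounded open set
$$D\subset B_{\rho_0}(z)\cap\{x_d-z_d\ge-\eta_0|x-z|\},$$
where $W$ is any energy of the class in the appendix, and $\rho_0>0$ depends only on $d,\lambda,\Lambda$ and a bound for $|F|$. Let $\sigma\in\{\frac12,\frac34\}$ and $s\ge1$. If $u\le b+s|x-z|^\sigma$ on $\partial D$, in the sense of upper limits, then
$$u\le b+C_0s|x-z|^\sigma\quad\text{in }D.$$
If $F=0$, one may take $\rho_0=\infty$ and any $s>0$.

*Proof.* Take $z=0$, $\varrho=|x|+Nx_d$ and $\eta_0=1/(2N)$, with $N\ge2$. In $D$ we have $|x|/2\le\varrho\le(N+1)|x|$ and $N-1\le|D\varrho|\le N+1$. For $\lambda I\le a\le\Lambda I$ and $N$ large,
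$$a:D^2\varrho^\sigma\le\frac{\sigma\varrho^{\sigma-1}}{|x|}\Big(\Lambda d-\frac{\lambda(N-1)^2}{4(N+1)}\Big)\le-\frac{\sigma\varrho^{\sigma-1}}{|x|}.$$
Hence, with $\xi=D(2s\varrho^\sigma)$,
$$Q_W[2s\varrho^\sigma]\ge\frac{(\kappa+|\xi|)^{p-2}|\xi|}{(N+1)|x|}>0.$$
If $s\ge1$ and $|x|$ is small, then $|\xi|\ge1$ and the numerator is at least $1/2$. So the right side exceeds $\|F\|_\infty$ in $B_{\rho_0}$. Compare $u$ with $b+2s\varrho^\sigma$. ∎

Applying the lemma near boundary points and using (A1) gives, for Lipschitz $\phi$,
$$|S[F,\phi](x)-\phi(z)|\le C(1+\|\phi\|_{C^{0,1}})|x-z|^{1/2},\qquad x\in\overline\Omega,\ z\in\partial\Omega.\tag{2.4}$$
The same bound holds in the domains $\Omega_r=\{\operatorname{dist}(\cdot,\Omega)<r\}$, uniformly for small $r$, because they satisfy a uniform exterior ball condition.

**Lemma 2.5 (realization by networks).** Let $F\in L^\infty(\Omega)$ and let $\phi$ be Lipschitz. There are $w_k\in\mathcal N$ such that $w_k\to S[F,\phi]$ uniformly on $\overline\Omega$ and $Q[w_k]\to F$ in $L^2(\Omega)$.

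*Proof.* The map $Q:C^2(\overline\Omega)\to L^2(\Omega)$ is continuous, so it suffices to find $w_k\in C^2(\overline\Omega)$. Choose uniformly bounded $F_k\in C^\infty(\mathbb R^d)$ converging to $F$ in $L^2(\Omega)$. Solve
$$Q[w_k]-\varepsilon_k\Delta w_k=F_k\ \text{ in }\Omega_{1/k},\qquad w_k=\phi\ \text{ on }\partial\Omega_{1/k}.$$
Here $\varepsilon_k=0$ if $\kappa>0$. If $\kappa=0$, then $p>2$ and we take $\varepsilon_k\in(0,1/k)$. The regularized energy then satisfies (2.1) with $\kappa=\varepsilon_k^{1/(p-2)}$ and with constants independent of $k$.

By (A2) and Schauder theory, $w_k\in C^2(\Omega_{1/k})$. By (A2), (2.4) and uniqueness, $w_k\to S[F,\phi]$ uniformly on $\overline\Omega$.

It remains to treat $\varepsilon_k\Delta w_k$. Let $\zeta\in C_c^\infty(\Omega_{1/k})$ equal $1$ on $\Omega$. Differentiate the equation in $x_i$ and test with $\zeta^2\partial_iw_k$. The interior gradient bound gives $\varepsilon_k\int_\Omega|D^2w_k|^2\le C_k$, with $C_k$ independent of $\varepsilon_k$. Choosing $\varepsilon_k$ so that $\varepsilon_kC_k\to0$ gives $\varepsilon_k\Delta w_k\to0$ in $L^2(\Omega)$. ∎

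In particular, $\inf_{\mathcal N}R=0$.

## 3 Main contributions

### 3.1 Characterizing consistency

**Theorem 3.1 (necessary and sufficient condition of consistency).** Suppose that Assumption 2.1 holds, and fix any data $f,g,\gamma,\chi$. Then RM is consistent if and only if $H$ is a quadratic form. If it is not, there is a uniformly bounded sequence in $\mathcal N$ whose risk tends to zero and which converges locally uniformly to a function other than $\tilde u$.

### 3.2 Identifying the modified problem

**Theorem 3.2 (loss of the boundary condition).** Suppose that Assumption 2.1 holds with $H$ even and not quadratic. For $v\in C(\overline\Omega)$, the following are equivalent.

(i) $v$ solves $Q[v]=f/\chi$ in $\Omega$.

(ii) There is a uniformly bounded sequence $w_k\in\mathcal N$ with $R(w_k)\to0$ and $w_k\to v$ locally uniformly in $\Omega$.

For example, take (2.3) on the unit ball with $f=g=0$ and $\chi=1$. The solution is $0$, yet networks with risk tending to zero converge to the constant $1$. Since they are uniformly bounded, their boundary error tends to zero in every $L^r(\partial\Omega)$ with $r<\infty$.

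### 3.3 Understanding the bias of minimizers

In data assimilation one minimizes $R+J$, where $J$ measures the misfit to observations. The loss of the boundary condition then affects every minimizing sequence, including near-minimizers over networks of increasing width.

**Theorem 3.3 (bias towards the modified problem).** Suppose that Assumption 2.1 holds with $H$ even and not quadratic. Let $J:L^2(\Omega)\to[0,\infty)$ be continuous. Then, for every $g$ and $\gamma$,
$$\inf_{\mathcal N}(R+J)=\inf_{\mathcal N}(R_{\rm int}+J).$$
Every minimizing sequence $(w_k)$ of $R+J$ also minimizes $R_{\rm int}+J$ and satisfies $R_{\rm bd}(w_k)\to0$.

In particular, let $J(w)=\mu\|w-v\|_{L^2}^2$ with $v$ as in Theorem 3.2(i). Then every minimizing sequence converges to $v$ in $L^2(\Omega)$, however small $\mu>0$ is.

For Poisson's equation, by contrast, the estimate $\|w-\tilde u\|^2_{L^2}\le CR(w)$ keeps such sequences asymptotically within $O(\sqrt\mu)$ of $\tilde u$.

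### 3.4 Size of the networks

**Theorem 3.4 (failure at polynomial size).** Suppose that Assumption 2.1 holds with $H$ even and not quadratic. Suppose also that $\kappa>0$, that $W\in C^3$ with $D^3W$ of polynomial growth, that $\chi\equiv1$, and that $f$ is Lipschitz. Let $v=S[f,\phi]$ for any Lipschitz $\phi$. Then there is $N$ such that, for every small $\varepsilon>0$, some network
$$w(x)=\sum_{j=1}^ma_j\sin(k_j\cdot x+b_j),\qquad m,\ |a_j|,\ |k_j|,\ |b_j|\le\varepsilon^{-N},$$
satisfies $R(w)+\|w-v\|_{L^2(\Omega)}\le\varepsilon$.

### 3.5 Connection of the contributions

Theorem 4.2 gives an oscillation whose effect in the interior differs from its average. Lemma 5.1 transfers this to the actual equation near a curved boundary, and Proposition 5.2 repeats it over many scales. The result is Theorem 5.3, from which all the negative statements follow. The positive half of Theorem 3.1 is proved separately in Section 5.5.

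## 4 Rigidity of the mean value property

Fix orthonormal vectors $\tau,\nu$, and choose coordinates with $e_1=\tau$ and $e_d=\nu$. A function of $(x_1,x_d)$ solves $Q_H[U]=0$ exactly when it solves the planar equation $Q_G[U]=0$, where
$$G(\xi_1,\xi_2)=H(\xi_1\tau+\xi_2\nu).$$
"Periodic" means $2\pi$-periodic in $x_1$, and $\langle\cdot\rangle$ is the mean over a period.

### 4.1 The half-space problem

**Lemma 4.1 (periodic solutions).** Let $\psi$ be periodic and Lipschitz. There is a unique bounded periodic solution $U_\psi=U_\psi(x_1,x_d)$ of $Q_H[U]=0$ in $\{x_d>0\}$ with continuous boundary values $\psi(x_1)$. It has the following properties.

(i) $U_\psi$ tends uniformly to a constant $\Phi(\psi)$ as $x_d\to\infty$.

(ii) $\|U_\psi-U_{\psi'}\|_\infty\le\|\psi-\psi'\|_\infty$ for any two data $\psi,\psi'$, and $\Phi(a\psi+b)=a\Phi(\psi)+b$ for $a>0$, $b\in\mathbb R$.

(iii) Let $V$ be any solution in $\{x_d>0\}$ with $V\le C(1+|x|^{1/2})$ and $\limsup_{x\to z}V(x)\le\psi(z_1)$ at every boundary point $z$. Then $V\le U_\psi$.

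*Proof.* For $L\in\mathbb N$, let $U_L$ be the solution in the half-ball $B_L^+$ with boundary values
$$\psi(x_1)+(\max\psi-\psi(x_1))\min\{1,(|x|-L+1)_+\}.$$
By comparison, $U_L$ decreases to a solution $U$ with $\min\psi\le U\le\max\psi$. Lemma 2.4, applied to $\pm U_L$, gives $|U(x)-\psi(z_1)|\le C|x-z|^{1/2}$ for boundary points $z$.

Let $V$ be as in (iii), and let $\varepsilon>0$. For large $L$ we have $V\le\max\psi+\varepsilon|x|^{3/4}$ on $\partial B_L^+$. Apply Lemma 2.4 and let $\varepsilon\to0$ to get $V\le\max\psi$. Then $V\le U_L$ for all $L$, so $V\le U$. Applying this to translates of $U$ shows that $U$ is periodic and independent of $x_2,\dots,x_{d-1}$.

Next let $U,V$ be bounded periodic planar solutions, continuous up to the boundary, with $U\le V$ there. By (A2) and scaling, $|DU|+|DV|\le C/x_d$. Test the difference of the equations over one period with $(U-V-\varepsilon)_+\zeta(x_d/L)$, where $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. The term containing $\zeta'$ is $O(L^{1-p})$. Letting $L\to\infty$ and using the strict monotonicity of $DG$ gives $U\le V+\varepsilon$.

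This comparison principle gives uniqueness and (ii). It also shows that $\max U(\cdot,y)$ is nonincreasing in $y$ and that $\min U(\cdot,y)$ is nondecreasing. Their difference is at most $C/y$, which proves (i). ∎

### 4.2 Necessary and sufficient condition

**Theorem 4.2 (rigidity).** We have $\Phi(\psi)=\langle\psi\rangle$ for all periodic Lipschitz $\psi$ if and only if $G$ is a quadratic form.

*Proof.* For quadratic $G$, the identity follows from Fourier series. Conversely, assume the identity. Write $(x,y)$ for $(x_1,x_d)$, and denote derivatives of $G$ by subscripts.

By uniqueness, $\langle U_\psi(\cdot,y)\rangle=\Phi(U_\psi(\cdot,y))=\Phi(\psi)$ for every $y\ge0$. For smooth $\psi$, the solution is $C^1$ up to the boundary by (A2). Therefore
$$\int_0^{2\pi}\partial_yU_\psi(x,0)\,dx=0.\tag{4.1}$$
We compute the second variation of this identity at high frequency.

Let $U$ be the solution with data $\cos x$. Hopf's lemma (A3) gives $U_y(0,0)<0<U_y(\pi,0)$. Hence the curve
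$$\xi(x)=DU(x,0)=(-\sin x,\,U_y(x,0))$$
avoids the origin and meets every ray from the origin. By Schauder theory, $U$ is smooth up to the boundary near $y=0$.

Let $\zeta(x)=(1,\beta(x))$, where $\beta(x)$ is the root with positive imaginary part of
$$G_{11}+2G_{12}\beta+G_{22}\beta^2=0,\tag{4.2}$$
with the coefficients evaluated at $\xi(x)$. Fix a smooth periodic function $a$. For $0<t\le1$ and $k\in\mathbb N$, let $U^{t,k}$ be the solution with data
$$\cos x+\frac tk\,a(x)\cos kx,$$
and put $Z^{t,k}(x)=DU^{t,k}(x,0)-\xi(x)$. By Lemma 4.1(ii),
$$|U^{t,k}-U|\le t\|a\|_\infty/k.\tag{4.3}$$

**Claim 1.** *As $t\to0$ and $k\to\infty$, uniformly in $x$,*
$$Z^{t,k}(x)=t\,a(x)\operatorname{Re}\big(ie^{ikx}\zeta(x)\big)+o(t).$$

It suffices to consider sequences with $t_j\to0$, $k_j\to\infty$, $x_j\to x_*$ and $e^{ik_jx_j}\to e^{i\vartheta}$. Set
$$T_j(X,Y)=k_j\big[U(x_j+X/k_j,\,Y/k_j)-U(x_j,0)\big].$$
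Define $\widehat T_j$ in the same way, with $U^{t_j,k_j}$ in the first term. Both functions solve the planar equation.

We have $T_j\to\xi(x_*)\cdot(X,Y)$ locally in $C^2$, and $|\widehat T_j-T_j|\le t_j\|a\|_\infty$. The boundary values of $\widehat T_j$ are locally bounded in $C^2$. By (A2) and interpolation, $D\widehat T_j\to\xi(x_*)\ne0$ locally in $C^{\alpha/2}$, up to the boundary.

The uniformly bounded functions $v_j=(\widehat T_j-T_j)/t_j$ therefore solve $\operatorname{div}(A_jDv_j)=0$ on any fixed half-disc for large $j$, where
$$A_j=\int_0^1D^2G\big((1-s)DT_j+sD\widehat T_j\big)\,ds\to D^2G(\xi(x_*))\quad\text{locally in }C^{\alpha/2}.$$
Their boundary values are $a(x_j+X/k_j)\cos(k_jx_j+X)$. By Schauder estimates, $v_j$ converges locally in $C^1$, up to the boundary, to the unique bounded solution of the limiting constant coefficient problem. By (4.2), that solution is $a(x_*)\operatorname{Re}e^{i(\vartheta+X+\beta(x_*)Y)}$. Since $Dv_j(0,0)=Z^{t_j,k_j}(x_j)/t_j$, the claim follows.

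**Claim 2.** *Let $m(x)=1/G_{22}(\xi(x))$. For fixed $t$,*
$$I(t,k):=\int_0^{2\pi}m\,\big[G_2(\xi+Z^{t,k})-G_2(\xi)\big]\,dx\to0\quad\text{as }k\to\infty.$$

Extend $m$ to a smooth periodic function $\overline m(x,y)$ vanishing for $y\ge1$. The two equations give
$$I(t,k)=-\int_0^1\!\!\int_0^{2\pi}\big[DG(DU^{t,k})-DG(DU)\big]\cdot D\overline m\,dx\,dy.$$
Since $U$ is Lipschitz, (4.3) and (A2) at scale $1/k$ bound $DU^{t,k}$ uniformly. Also, (4.3) and the interior estimates give $DU^{t,k}\to DU$ pointwise in $y>0$. Dominated convergence proves the claim.

**Claim 3.** *$\partial_2\det D^2G=0$ on $\mathbb R^2\setminus\{0\}$.*

Choose $k=k(t)\ge t^{-2}$ with $|I(t,k)|\le t^3$, and write $Z=Z^{t,k}$. By Claim 1 and Taylor's formula,
$$I(t,k)=\int_0^{2\pi}\Big(Z_2+\frac{G_{12}}{G_{22}}Z_1+\frac m2\,D^2G_2\,Z\cdot Z\Big)dx+O(t^3),$$
with the derivatives of $G$ evaluated at $\xi(x)$.

The first term integrates to zero by (4.1). Since $Z_1=(t/k)(a\cos kx)'$, integration by parts shows that the second contributes $O(t/k)=O(t^3)$. In the third term, insert Claim 1, divide by $t^2$, and let $t\to0$. The terms containing $e^{\pm2ikx}$ disappear by the Riemann–Lebesgue lemma, leaving
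$$\int_0^{2\pi}m\,a^2\,D^2G_2\,\zeta\cdot\overline\zeta\,dx=0.$$
As $a$ is arbitrary, $D^2G_2\,\zeta\cdot\overline\zeta=0$ along the curve $\xi(x)$.

By (4.2), $\operatorname{Re}\beta=-G_{12}/G_{22}$ and $|\beta|^2=G_{11}/G_{22}$. Hence
$$G_{22}\,D^2G_2\,\zeta\cdot\overline\zeta=G_{22}G_{112}-2G_{12}G_{122}+G_{11}G_{222}=\partial_2\det D^2G.$$
The curve meets every ray, so homogeneity proves the claim.

To conclude, note that $\det D^2G$ is positive and homogeneous of degree $2p-4$. Euler's identity at $(0,1)$ and Claim 3 give $p=2$. Euler's identity then gives $\xi_1\partial_1\det D^2G=0$, so the determinant is constant.

What remains is a homogeneous version of Jörgens' theorem [14], which can be checked directly. Write $G=\frac12r^2\varphi(\theta)$ with $\varphi>0$. Then
$$\det D^2G=\varphi^2+\tfrac12\varphi\varphi''-\tfrac14(\varphi')^2,$$
whose derivative is $\frac12\varphi(\varphi'''+4\varphi')$. Thus $\varphi=c_0+c_1\cos2\theta+c_2\sin2\theta$, and $G$ is a quadratic form. ∎

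Call a unit vector $\nu$ **downward for $H$** if $\Phi(\psi)<\langle\psi\rangle$ for some unit $\tau\perp\nu$ and some periodic Lipschitz $\psi$.

**Corollary 4.3 (a defect in every direction).** If $H$ is not a quadratic form, every unit vector $\nu$ is downward for $H$ or for $\check H$.

*Proof.* If $H$ were quadratic on every plane containing $\nu$, then $H(\xi)=\frac12D^2H(\nu)\xi\cdot\xi$ for all $\xi$. So Theorem 4.2 gives $\tau$ and $\psi$ with $\Phi(\psi)\ne\langle\psi\rangle$. For $\check H$, the datum $-\psi$ has limit $-\Phi(\psi)$. ∎

## 5 Deviation and implicit bias of RM methods

### 5.1 Gain at one scale

Let $\nu$ be downward for $H$, with the coordinates of Section 4. Choose $b$ with $\Phi(\psi)<b<\langle\psi\rangle$, and put $\omega=1+\varepsilon(\psi-b)$. Then
$$\Phi(\omega)=1-\varepsilon(b-\Phi(\psi)),\qquad\langle1/\omega\rangle=1-\varepsilon(\langle\psi\rangle-b)+O(\varepsilon^2).$$
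For small $\varepsilon>0$, we can therefore fix $q\in(\frac12,1)$ and $Y\ge1$ with
$$\tfrac12\le\omega\le2,\qquad\langle1/\omega\rangle<q,\qquad\max U_\omega(\cdot,Y)<q.\tag{5.1}$$
For a linear equation, Jensen's inequality rules this out.

**Lemma 5.1 (one step).** There is $0<\eta<\min\{\eta_0,1/Y\}$ with the following property. Let $\Gamma:\mathbb R^{d-1}\to\mathbb R$ be $\eta$-Lipschitz with $\Gamma(0)=0$, and let $D=B_{1/\eta}\cap\{x_d>\Gamma(x')\}$. Let $t\ge1/\eta$ and $s\in\mathbb R$. Suppose that $v\in C(\overline D)$ satisfies

- $|Q_{W_t}[v]|\le\eta$ and $v\le16C_0(1+|x|^{1/2})$ in $D$;
- $v\le\omega(x_1+s)+\eta$ on the graph of $\Gamma$ in $B_{1/\eta}$.

Then $v(Ye_d)\le q$.

*Proof.* Otherwise there are counterexamples $v_k$ with $\eta_k\to0$. We may assume $s_k\to s$ modulo $2\pi$. The upper bound, the inequality $v_k(Ye_d)>q$ and Harnack's inequality (A3) bound $v_k$ locally uniformly in $\{x_d>0\}$. By (A2), a subsequence converges locally in $C^1$ to a solution $V$ of $Q_H[V]=0$. It satisfies the same upper bound, and $V(Ye_d)\ge q$.

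Fix $z=(z',0)$ and let $z^k=(z',\Gamma_k(z'))$, so that $z^k\to z$. Lemma 2.4, in a ball of fixed small radius around $z^k$, gives
$$v_k(x)\le\omega(z_1+s_k)+\eta_k+C_z|x-z^k|^{1/2}$$
in that ball. Hence $\limsup_{x\to z}V\le\omega(z_1+s)$. Lemma 4.1(iii) now gives $V(Ye_d)\le U_\omega(s,Y)<q$, a contradiction. ∎

### 5.2 Small boundary sets control the solution

For an integer $M$, write $\rho_n=M^{-n/2}$ and $h_n=M^{-3n/4}$.

**Proposition 5.2 (controlling sets).** Suppose that the inner normal at $z^*\in\partial\Omega$ is downward for $H$, and let $q$ be as in (5.1). There is $r_*>0$ such that, for every large integer $M$, there are compact sets $E_n\subset\partial\Omega$ with the following properties for large $n$.

(i) $\mathcal H^{d-1}\big(\{x\in\partial\Omega:\operatorname{dist}(x,E_n)\le M^{-2n}\}\big)\le Cq^n$.

(ii) Let $u\in C(\overline\Omega)$ solve $Q[u]=F$. Let $z\in\partial\Omega\cap B_{r_*}(z^*)$, $b\in\mathbb R$ and $K\ge1$. If $u\le b+K$ in $\Omega$ and $u\le b$ on $E_n\cap B_{\rho_n}(z)$, then
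$$u(x)\le b+CKq^n\quad\text{for every }x\in\Omega\text{ with }|x-z|=\operatorname{dist}(x,\partial\Omega)=h_n.$$

The threshold for $n$ may depend on $\|F\|_\infty$, but not on $u,z,b,K$.

*Proof.* Put the origin at $z^*$ and use the notation of Section 5.1. Choose $r_*\le1$ so that, in $B_{3r_*}$, the domain is the region above the graph of an $\eta$-Lipschitz function $\Gamma$ on $\mathbb R^{d-1}$. Let $L$ be the Lipschitz constant of $\log\omega$. We require
$$M\ge\max\{2^8,4L\},\qquad2\big(e^{2L/(\eta M)}-1\big)\le\eta,\qquad e^{4\pi L/M}\langle1/\omega\rangle\le q.\tag{5.2}$$
For $n\le j\le2n$, define
$$P_j(s)=\prod_{i=n}^{j-1}\omega(M^is),\qquad E_n=\{x\in\partial\Omega\cap\overline B_{2r_*}:P_{2n}(x_1)\le1\},$$
with $P_n=1$.

**Claim 1.** *With $T=M^j|s-s'|$,*
$$P_j(s)/P_j(s')\le\min\{e^{2LT/M},\ 8(1+T^{1/2})\}.\tag{5.3}$$

The logarithm of the ratio is at most $\sum_{l\ge1}\min\{\log4,\,LM^{-l}T\}$. This gives the first bound, and also the second when $T\le1$. For $T>1$, at most $1+\log_MT$ indices satisfy $M^{l-1}\le T$. They contribute a factor at most $4T^{1/2}$, and the remaining indices contribute at most $e^{2L/M}\le2$.

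**Claim 2.** *Statement (i) holds.*

Divide $[0,2\pi]$ into periods of $\omega(M^j\cdot)$. On each period, $P_j$ varies by a factor at most $e^{4\pi L/M}$. By (5.2), $\langle1/P_{j+1}\rangle\le q\langle1/P_j\rangle$, and so $\langle1/P_{2n}\rangle\le q^n$. On the set in (i), we have $P_{2n}(x_1)\le2$ by (5.3). Chebyshev's inequality in $x_1$ proves the claim.

For (ii), subtract a constant so that $b=0$. Define
$$y_{2n}=0,\qquad y_j=y_{j+1}+YM^{-j},\qquad\Sigma_j=\{x_d=\Gamma(x')+y_j\}.$$

**Claim 3.** *For $n\le j\le2n$,*
$$u\le Kq^{2n-j}P_j(x_1)\quad\text{on }\Sigma_j\cap B_{j\rho_n/(2n)}(z).\tag{5.4}$$

For $j=2n$ this holds because $u\le0$ on $E_n$, while $P_{2n}>1$ off $E_n$.

Assume (5.4) for $j+1$, and take $x^*\in\Sigma_j\cap B_{j\rho_n/(2n)}(z)$. Set
$$\bar x=x^*-YM^{-j}e_d\in\Sigma_{j+1},\qquad a=Kq^{2n-j-1}P_j(\bar x_1)\ge2^{-n}K,\qquad\ell=\frac{\rho_n}{4n}.$$
For large $n$ we have $YM^{-n}\le M^{-n}/\eta\le\ell$. So $\overline B_\ell(\bar x)$ lies in the ball where the induction hypothesis applies. Let $D$ be the part of $B_\ell(\bar x)$ above $\Sigma_{j+1}$.

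On the lower boundary of $D$, the induction hypothesis and (5.3) give
$$u(x)\le a\,\omega(M^jx_1)\frac{P_j(x_1)}{P_j(\bar x_1)}\le16a\big(1+M^{j/2}|x-\bar x|^{1/2}\big).\tag{5.5}$$
The last expression also bounds $u$ on the spherical part of $\partial D$, since
$$16aM^{j/2}\ell^{1/2}\ge8K\,2^{-n}M^{n/4}n^{-1/2}\ge K.$$
By Lemma 2.4, the function $v(X)=u(\bar x+M^{-j}X)/a$ satisfies $v\le16C_0(1+|X|^{1/2})$ in the rescaled domain.

On the rescaled graph, for $|X|\le1/\eta$, the first inequality in (5.5), together with (5.3) and (5.2), gives
$$v\le\omega(X_1+M^j\bar x_1)+\eta.$$
Finally, with $t=aM^j\ge(M/2)^n$,
$$|Q_{W_t}[v]|\le t^{1-p}M^{-j}\|F\|_\infty.$$
For large $n$, Lemma 5.1 applies and gives $u(x^*)\le qa$. This is (5.4).

To finish, take $j=n$. Then $u\le Kq^n$ on $\Sigma_n\cap B_{\rho_n/2}(z)$, and $y_n\le2YM^{-n}<h_n$ for large $n$. Let $\bar z=z+y_ne_d$. In the part of $B_{\rho_n/4}(\bar z)$ above $\Sigma_n$, Lemma 2.4 gives
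$$u(x)\le Kq^n+2C_0K\big(|x-\bar z|/\rho_n\big)^{1/2}.$$
A point $x$ as in (ii) belongs to this region and satisfies $|x-\bar z|\le2h_n$. Since $(h_n/\rho_n)^{1/2}=M^{-n/8}\le q^n$, statement (ii) follows. ∎

### 5.3 Deviation occurs

Let $O^-$ be the union of all the patches $\partial\Omega\cap B_{r_*}(z^*)$ given by Proposition 5.2. Let $O^+$ be the corresponding set for $\check W$. Both are open in $\partial\Omega$. If $H$ is not quadratic, Corollary 4.3 gives $O^-\cup O^+=\partial\Omega$. If $H$ is also even, then $O^-=O^+=\partial\Omega$.

**Theorem 5.3 (steering from a small set).** Suppose that Assumption 2.1 holds. Let $F\in L^\infty(\Omega)$, and let $\phi,g$ be Lipschitz with
$$\overline{\partial\Omega\cap\{\phi<g\}}\subset O^-,\qquad\overline{\partial\Omega\cap\{\phi>g\}}\subset O^+.$$
Then there are $q<1$, $M$, $C$ and functions $\phi_n$ lying between $g$ and $\phi$ such that, for large $n$,
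$$\mathcal H^{d-1}(\partial\Omega\cap\{\phi_n\ne g\})\le Cq^n,\qquad\|\phi_n\|_{C^{0,1}}\le CM^{2n},$$
$$|S[F,\phi_n]-S[F,\phi]|\le Cq^n\quad\text{on }\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge h_n\}.$$

*Proof.* Cover the two compact sets by finitely many patches, for $W$ and $\check W$ respectively. Use a common $M$ and the largest $q$. Let $E_n$ be the union of the corresponding sets, and define
$$\phi_n=g+\big(1-M^{2n}\operatorname{dist}(\cdot,E_n)\big)_+(\phi-g).$$
The first two estimates follow from this formula and Proposition 5.2(i).

Put $u_n=S[F,\phi_n]$ and $v=S[F,\phi]$. The $u_n$ are uniformly bounded. Let $x\in\Omega$ be at distance $h_n$ from the boundary, and let $z$ be a nearest boundary point. By (2.4), $|v(x)-\phi(z)|\le Cq^n$. There are two cases.

- If $\phi(z)<g(z)$, then $z$ lies in one of the patches for $W$. On $E_n\cap B_{\rho_n}(z)$ we have $u_n=\phi\le\phi(z)+C\rho_n$. Proposition 5.2(ii) gives $u_n(x)\le\phi(z)+Cq^n$.
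- If $\phi(z)\ge g(z)$, the same bound follows from $u_n\le S[F,\max\{\phi,g\}]$ and (2.4).

The same argument for $-u_n$ and $\check W$ gives the lower bound. Thus $|u_n-v|\le Cq^n$ at distance $h_n$ from the boundary, and comparison extends the estimate inwards. ∎

Since $u_n$ is uniformly bounded and $\phi_n\to g$ in $L^2(\partial\Omega)$, Lemma 2.5 yields a uniformly bounded sequence $w_n\in\mathcal N$ with
$$w_n\to S[F,\phi]\ \text{locally uniformly},\qquad Q[w_n]\to F\ \text{in }L^2(\Omega),\qquad R_{\rm bd}(w_n)\to0.\tag{5.6}$$

*Proof of Theorem 3.1 when $H$ is not quadratic.* One of the open sets $O^\pm$ is nonempty. Let $\phi=g\pm\zeta$, with the matching sign, where $\zeta\ge0$ is a nonzero Lipschitz function on $\partial\Omega$ compactly supported in that set. Apply (5.6) with $F=f/\chi$. Then $R(w_n)\to0$, while $S[F,\phi]\ne\tilde u$. ∎

*Proof of Theorem 3.2.* Assume (i). If $v$ has Lipschitz boundary values, (ii) is (5.6). In general, approximate the boundary values uniformly by Lipschitz functions. The corresponding solutions converge uniformly to $v$ by comparison, and a diagonal sequence gives (ii).

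Assume (ii), so that $Q[w_k]\to f/\chi$ in $L^2$. Let $0\le\zeta\in C_c^\infty(\Omega)$. Testing with $\zeta^pw_k$ bounds $w_k$ in $W^{1,p}_{\rm loc}$. Testing with $\zeta(w_k-v)$ then gives
$$\int\zeta\,\big(DW(Dw_k)-DW(Dv)\big)\cdot(Dw_k-Dv)\to0.$$
By strict monotonicity, $Dw_k\to Dv$ almost everywhere along a subsequence. Passing to the limit in the equation proves (i). ∎

*Proof of Theorem 3.3.* Given $w\in\mathcal N$, apply (5.6) with $F=Q[w]$ and $\phi=w|_{\partial\Omega}$. Then $w_n\to w$ in $L^2(\Omega)$ and
$$(R+J)(w_n)\to(R_{\rm int}+J)(w).$$
Since $R\ge R_{\rm int}$, the infima agree. The assertion about minimizing sequences follows because $R_{\rm bd}\ge0$. For $J=\mu\|\cdot-v\|_{L^2}^2$, the infimum is zero by Theorem 3.2, so $J(w_k)\to0$. ∎

### 5.4 Deviation occurs at polynomial size

*Proof of Theorem 3.4.* Call a quantity *polynomial* if it is bounded by a fixed power of $1/\varepsilon$. Apply Theorem 5.3 with $F=f$ and $n$ a large multiple of $\log(1/\varepsilon)$. Then $\|\phi_n\|_{C^{0,1}}$ is polynomial, and
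$$\|\phi_n-g\|_{L^2(\partial\Omega)}+\|S[f,\phi_n]-v\|_{L^2(\Omega)}\le\varepsilon^2.$$
Extend $f$ to a bounded Lipschitz function. Let $u$ solve $Q[u]=f$ in $\Omega_r$ with boundary values $\phi_n$. By (2.4), we can choose $1/r$ polynomial so that $|u-\phi_n|\le\varepsilon^2$ on $\partial\Omega$. Comparison gives $|u-S[f,\phi_n]|\le\varepsilon^2$ in $\Omega$.

The function $u$ is bounded independently of $\varepsilon$. By (A2) at scale $r$, its $C^{1,\alpha}$ norm on $\Omega_{3r/4}$ is polynomial. Divide the equation $-D^2W(Du):D^2u=f$ by $(\kappa+|Du|)^{p-2}$. The resulting coefficient matrix has eigenvalues in $[\lambda,\Lambda]$, and both this matrix and the right side have polynomial $C^\alpha$ norms. Schauder estimates on balls of inverse polynomial radius give a polynomial bound for $\|u\|_{C^{2,\alpha}(\Omega_{r/2})}$.

Multiply $u$ by a cutoff at scale $r$ which equals $1$ on $\Omega$ and is supported in $\Omega_{r/2}$. Regard the product as a periodic function on a fixed large cube. Its $C^{2,\alpha}$ norm is polynomial, and its Fejér mean $w$ of order $l$ approximates it in $C^2$ within $Cl^{-\alpha}$ times that norm.

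On the unit $C^2$ ball around $u$, the map $Q$ has a polynomial Lipschitz constant. So a polynomial $l$ gives $|w-u|+|Q[w]-f|\le\varepsilon^2$ on $\overline\Omega$. The function $w$ is a sum of $O(l^d)$ sines with bounded coefficients and with frequencies $O(l)$. ∎

### 5.5 No deviation for asymptotically linear equations

*Proof of Theorem 3.1 when $H$ is quadratic.* Now $p=2$ and $H(\xi)=\frac12A\xi\cdot\xi$. The remainder $e(\xi)=DW(\xi)-A\xi$ satisfies $|e(\xi)|\le C(1+|\xi|)^{1-\delta}$.

Suppose that $R(w_k)\to0$. Then $r_k=Q[w_k]-f/\chi\to0$ in $L^2(\Omega)$. Decompose
$$w_k-\tilde u=a_k+z_k,\qquad\operatorname{div}(ADa_k)=0,\qquad z_k\in H_0^1(\Omega).$$
The boundary values of $a_k$ are $w_k-g$, and
$$-\operatorname{div}(ADz_k)=r_k+\operatorname{div}\big(e(Dw_k)-e(D\tilde u)\big).\tag{5.7}$$

**Claim 1.** *$a_k\to0$ in $L^2(\Omega)$, and $\int_\Omega|Da_k|^t\to0$ for $0<t<1$.*

Let $-\operatorname{div}(AD\varphi)=1$ with $\varphi=0$ on $\partial\Omega$. Then $D\varphi$ is bounded and $\varphi\ge c\operatorname{dist}(\cdot,\partial\Omega)$. Green's identity for $\varphi$ and $a_k^2$ gives
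$$\int_\Omega a_k^2+2\int_\Omega\varphi\,ADa_k\cdot Da_k\le CR_{\rm bd}(w_k)\to0.$$
Since $\varphi^{-t/(2-t)}$ is integrable for $t<1$, Hölder's inequality proves the claim.

**Claim 2.** *For some $s>1$, the sequence $z_k$ is bounded in $W^{1,s}_0(\Omega)$.*

Choose $s\in(1,2)$ with $s(1-\delta)<1$. By (5.7), (A4) and Claim 1,
$$\|Dz_k\|_{L^s}\le C+C\|Dz_k\|_{L^s}^{1-\delta},$$
which gives the bound.

Along a subsequence, $z_k$ therefore converges in $L^1$ to some $z\in W_0^{1,s}(\Omega)$, and $w_k\to\tilde u+z$ in $L^1$.

**Claim 3.** *$z=0$.*

The difference $w_k-\tilde u$ solves a linear divergence form equation with ellipticity constants $\lambda,\Lambda$ and right side $r_k$. Subtract the $H_0^1$ solution of this linear equation, which tends to zero in $H^1$. What remains solves the homogeneous equation and is bounded in $L^1$, hence in $H^1_{\rm loc}$ by (A4). Thus $w_k$ converges in $L^2_{\rm loc}$. Caccioppoli's inequality for $w_k-w_l$ then gives convergence in $H^1_{\rm loc}$.

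It follows that $Q[\tilde u+z]=f/\chi$, that is,
$$-\operatorname{div}(ADz)=\operatorname{div}\big(e(D\tilde u+Dz)-e(D\tilde u)\big).$$
If $z\in W_0^{1,s}$, the vector field on the right belongs to $L^{s_1}$ with $s_1=\min\{2,s/(1-\delta)\}$. By (A4), $z\in W_0^{1,s_1}$. After finitely many steps, $z\in H_0^1(\Omega)$. Testing $Q[\tilde u+z]-Q[\tilde u]=0$ with $z$ gives $z=0$.

The argument applies to every subsequence, so $w_k\to\tilde u$ in $L^1(\Omega)$. ∎

## 6 Discussion

The networks constructed here do not depend on collocation points. Their expected empirical risk on any independent uniform sample equals their population risk. The failure therefore cannot be removed by sampling more points.

It can be removed by changing the boundary term. For $p=2$, comparison and monotonicity give the standard bound
$$\|w-\tilde u\|_{L^2(\Omega)}\le CR_{\rm int}(w)^{1/2}+C\min\big\{\|w-g\|_{L^\infty(\partial\Omega)},\ \|w-g\|_{H^{1/2}(\partial\Omega)}\big\}.$$
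A weak Sobolev penalty is not enough. The networks of Theorem 3.4 have Lipschitz constant at most $\varepsilon^{-3N}$, so by interpolation their boundary error tends to zero in $H^s(\partial\Omega)$ for small $s>0$.

We do not claim that gradient descent on $R$ from a standard initialization finds these networks. Theorem 3.1 shows that, for nonquadratic $H$, any convergence proof must use more than the smallness of the risk and a uniform bound on the network. Without evenness, our description of the limits is the one-sided statement of Theorem 5.3. Systems, and energies without a homogeneous limit, are not covered.

## Appendix. Results from the literature

Here $W\in C^1(\mathbb R^d)\cap C^2(\mathbb R^d\setminus\{0\})$ is any energy with $DW(0)=0$ that satisfies (2.1) off the origin for some $\kappa\in[0,1]$. Right sides $F$ are bounded. Constants may depend on $d,p,\lambda,\Lambda$, but not on $\kappa$.

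**(A1) Comparison and solvability.** On a bounded open set, if $Q_W[u]\le Q_W[v]$ weakly and $\limsup(u-v)\le0$ at the boundary, then $u\le v$. This follows by testing with $(u-v-\varepsilon)_+$. On a bounded Lipschitz domain, the Dirichlet problem with continuous data $\phi$ has a unique solution continuous up to the boundary. It satisfies $\|u\|_\infty\le\|\phi\|_\infty+C$, where $C$ depends on the diameter and on $\|F\|_\infty$. If $\phi$ is Lipschitz, then $u-\phi\in W_0^{1,p}$ [12].

**(A2) Gradient estimates** [6, 16, 26]. A bounded solution in $B_2$ belongs to $C^{1,\alpha}(\overline B_1)$ for some $\alpha\in(0,1)$, with a bound in terms of $\|u\|_\infty$ and $\|F\|_\infty$. The same holds in half-balls, up to the flat boundary, with a bound depending also on the $C^2$ norm of the data there. The latter is the local form of the estimate in [16].

**(A3) Harnack's inequality** [23] **and Hopf's lemma.** A nonnegative solution in $B_{2r}$, with $r\le1$ and $|F|\le1$, satisfies $\sup_{B_r}u\le C(\inf_{B_r}u+1)$. If $\kappa=0$ and $F=0$, the additive constant is absent. In that case, a nonconstant solution in a half-space that is $C^1$ up to the boundary has nonzero normal derivative at a boundary point where it attains its maximum or minimum. Indeed, the barrier of [11, Lemma 3.4] has nonvanishing gradient, so it applies by (2.1) and (A1).

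**(A4) Linear equations.** We use the Schauder estimates in divergence and nondivergence form [11, Chapters 6 and 8]. For $H^1$ solutions of homogeneous uniformly elliptic equations in divergence form, the $L^1$ norm controls the interior $L^\infty$ and $H^1$ norms [11, 12]. For a constant positive definite $A$ and $1<s<\infty$, the operator $-\operatorname{div}(AD\,\cdot):W_0^{1,s}(\Omega)\to W^{-1,s}(\Omega)$ is an isomorphism on a bounded $C^{1,1}$ domain [13].
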